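\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Bsharp}{\mathcal B_H^{\sharp}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
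\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Dimension-Free Jackson Theorem and the Computational Cost\\ of Neural Learning on Infinite-Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the computation needed to learn several classes of norm-bounded neural
networks from infinite-dimensional inputs. The main tool is a Jackson theorem that does
not depend on dimension or width. On the unit ball of $\ell^2$, a network of path norm
one with $L$ hidden layers and arbitrary $1$-Lipschitz activations lies within
$(C\log k)^L/k$ of a polynomial of degree $k$ with controlled Hilbert--Schmidt
coefficients. Layerwise approximation gives only $k^{-1/L}$. For tanh, logistic, sine
and similar activations the error is $O(1/k)$ uniformly in the depth. Under every law
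on the ball, accuracy $\eps$ then costs $\exp(O(1/\eps))$ operations per retained
coordinate, and $\exp(O(\eps^{-2/3}))$ when the $j$th coordinate is bounded by $1/j$.
For general activations and fixed $L\ge2$, the exponents carry logarithmic factors. For the
weighted variation class of Bern\'a, Falc\'o and Mond\'ejar, a small-ball condition on
the input law lowers the second cost to $\exp(O(\eps^{-4/7}))$. No neuron-selection
oracle is used. The exponents $1$, $2/3$ and $4/7$ are optimal among statistical query
algorithms for the respective classes.
\end{abstract}

\section{Introduction}

A learning method consumes observations and computation. For neural networks with
bounded weights, the number of observations is well understood: it is polynomial in the
inverse accuracy, whatever the width and the input dimension
\cite{golowich2018,barronklusowski2019}. This is why such networks are a reasonable model
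when the input is a function, a field or a sequence. Much less is known about the
computation needed to fit them.

Bern\'a, Falc\'o and Mond\'ejar \cite{bfm2026} recently analyzed shallow networks whose
input is a sequence of coordinates dominated by a square-summable envelope. Their
motivating example has envelope $1/j$. For targets in a weighted variation class, their
greedy estimator has an $L^2$ error of order $n^{-1/4}$ from $n$ observations, up to logarithms,
and its statistical term is uniform in the number of retained coordinates. Each greedy
step calls an oracle that solves a nonconvex problem over all neurons, as in
\cite{bach2017}. They identify this oracle as the main open issue of their theory.

We ask how much computation the learning problem requires when the algorithm is free to
avoid that oracle, and we ask it for deep networks as well as shallow ones. On the unit
ball, the standard method replaces each activation by a polynomial and then runs a kernel
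algorithm \cite{sss2011}. Goel, Kanade, Klivans and Thaler \cite{gkkt2017} obtained in
this way the running time $\exp(O(1/\eps))$ for one hidden ReLU layer. Degrees multiply
under composition, so their bound for $L$ hidden layers is $\exp(O(\eps^{-L}))$. The
random-search bounds of \cite{zlwj2017} have an exponent of order at least
$\eps^{-2}$. For certain analytic activations the dependence on $\eps$ is polynomial, but
the constants grow very rapidly with the depth and the weights \cite{zlj2016}.
Goel and Klivans \cite{goelklivans2017} exploit eigenvalue decay of the kernel matrix.
Superpolynomial statistical query lower bounds are known for one hidden layer
\cite{ggjkk2020,dkkz2020}. To our knowledge, these results do not identify the correct
exponent for any of the classes studied below.

Our main observation is that degrees need not multiply. We attach to a function a
Hilbert-space factorization of its increments. The size of this factorization behaves
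like a Lipschitz constant under sums and compositions. We carry it through the whole
network and convert it into a polynomial only once, at the output. A deep network then
requires essentially the same degree as a single neuron.

Two further effects appear when the $j$th coordinate is bounded by $j^{-s}$. With a budget
of $e^{O(k)}$ we can partition the first $k$ coordinates and use degree $k$ inside each
cell. The two gains multiply, and the error is $k^{1/2-s}\cdot k^{-1}$. For the activation
of \cite{bfm2026}, the error is moreover concentrated near a single kink, which gives
another factor $k^{-1/4}$ under a small-ball condition. For $s=1$, the best error
attainable with $n^{O(1)}$ statistical queries of tolerance $n^{-O(1)}$ turns out to be
\[
(\log n)^{-7/4},
\]
in contrast with the rate $n^{-1/4}$ available from the oracle.

Several ingredients have a history in other subjects. Factorizations of divided
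differences, and the logarithmic loss for Lipschitz functions, belong to the theory of
operator Lipschitz functions \cite{aleksandrovpeller2016}. Turning a Hilbert-space
identity into a resolvent formula is the realization method of operator theory
\cite{amy2012}. Composing factorizations and converting only at the end is modeled on
the adversary bound in quantum query complexity \cite{lmrss2011}. Quantum Monte Carlo
shows a related effect, in that nesting an expectation costs only logarithmic factors
\cite{bhsw2025}. We also use random features \cite{rahimirecht2007} and the standard
near-orthogonality argument for statistical queries \cite{bfjkmr1994,szorenyi2009}.

The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We prove a dimension-free Jackson theorem for deep networks, with the coefficient
bounds that learning requires (Theorem~\ref{thm:jackson} and Corollary~\ref{cor:jackson}).
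\item We give an oracle-free estimator whose cost is linear in the input resolution
(Theorem~\ref{thm:main}). On the ball, it lowers the exponent for ReLU networks of any
fixed depth to $\eps^{-1}$, up to logarithms.
\item We prove statistical query lower bounds (Theorem~\ref{thm:lower}) that match the
upper bounds for the classes in Corollary~\ref{cor:cost}. We also find the exact order of the
Kolmogorov widths of the weighted variation class (Corollary~\ref{cor:width}).
\item We extend the upper bounds to Hilbert-valued responses.
\end{enumerate}
One natural case remains open: for the particular activation of \cite{bfm2026} and
completely arbitrary input laws, we only place the exponent between $4/7$ and $2/3$.

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:classes}--\ref{sec:local}
contain the approximation theory, and Sections~\ref{sec:pool}--\ref{sec:main} the
estimator. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:hilbert}
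treats Hilbert-valued responses.

\section{Measurable setting and cost model}\label{sec:setting}

\begin{assumption}[Coordinate embedding]\label{ass:embedding}
For $s>1/2$ let
\[
\Omega_s:=\{z\in\ell^2:\ |z_j|\le j^{-s}\text{ for all }j\},
\]
and let $\Omega_{1/2}$ denote the closed unit ball of $\ell^2$. We fix $s\ge1/2$, a
probability space $(\X,\mu)$, and a measurable map $H=(h_j)_{j\ge1}:\X\to\Omega_s$.
\end{assumption}

The quasi-Polish example of \cite{bfm2026} is the case $s=1$. After rescaling, the case
$s=1/2$ covers every square-summable envelope. Let $H_N$ be the projection of $H$ onto the
first $N$ coordinates, and set
\[
\eta_N(\mu):=\Bigl(\int_\X\norm{H-H_N}^2\,d\mu\Bigr)^{1/2}.
\]
We write $\norm\cdot_\mu$ for the norm of $L^2(\mu)$. Inside this norm, a function $f$ on
$\ell^2$ stands for $f\circ H$. The data are i.i.d.\ copies of $(X,Y)$ with $X\sim\mu$ and
$|Y|\le B$, and $f_\star(x):=\E[Y\mid X=x]$. Constants $c,C>0$ depend only on $s$ and may
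change from line to line.

\begin{definition}[Diffuse laws]\label{def:diffuse}
Let $s>1/2$ and $\kappa\ge1$. The law $\mu$ is \emph{$\kappa$-diffuse} if, for every
finitely supported $w\ne0$, the variable $\ip w{H(X)}$ has a density bounded by
$\kappa\bigl(\sum_jj^{-2s}w_j^2\bigr)^{-1/2}$.
\end{definition}

The \emph{uniform law} is given by $h_j=j^{-s}\xi_j$, with $\xi_j$ independent and uniform
on $[-1,1]$. For $s=1$, its truncation is used in the experiments of \cite{bfm2026}. It is
$\sqrt3$-diffuse, because a log-concave density on $\R$ with variance $v$ is bounded by
$v^{-1/2}$. If $Z$ has any law on $\Omega_s$ and $U$ is an independent vector with the
uniform law, then $(1-\delta)Z+\delta U$ is $(\sqrt3/\delta)$-diffuse for $0<\delta\le1$.

Running time counts arithmetic operations, evaluations of elementary functions and
Gaussian draws. Our unconditional lower bounds use the model of Kearns \cite{kearns1998}.

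\begin{definition}[Statistical queries]
A \emph{statistical query of tolerance $\tau$} submits a measurable
$q:\X\times\R\to[-1,1]$ and receives an arbitrary number within $\tau$ of $\E\,q(X,Y)$. A
statistical query algorithm accesses the data only in this way. It may be adaptive and
randomized, and it may output any function.
\end{definition}

\section{Neural classes and factorization of increments}\label{sec:classes}

Call $\sigma:\R\to\R$ \emph{spectral} if $\sigma'(t)=\int e^{\ii\omega t}\,dm(\omega)$ for a
complex measure $m$ of total variation at most one. By Bochner's theorem this holds when
$\sigma'$ is continuous and positive definite with $\sigma'(0)\le1$. Examples are the
identity, $\tanh$, the logistic function, $\arctan$, $t/(1+|t|)$ and $\sin$, together with
their translates. Spectral functions are $1$-Lipschitz. Both properties are preserved by
\begin{equation}
\sigma\longmapsto\sigma(\lambda\,\cdot)/\lambda,\qquad\lambda>0.
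\label{eq:rescale}
\end{equation}

\begin{definition}[Networks of path norm one]\label{def:networks}
Let $\Ncal_0$ consist of the maps $z\mapsto b+\ip wz$ on $\ell^2$ with $\norm w\le1$ and
$b\in\R$. Let $\Ncal_{L+1}$ consist of the finite sums
\[
b+\sum_ia_i\,\sigma_i\circ f_i,
\qquad b\in\R,\quad\sum_i|a_i|\le1,\quad f_i\in\Ncal_L,
\]
where the $\sigma_i$ are arbitrary $1$-Lipschitz functions. Let $\Scal$ be the set of all
such networks, \emph{of any depth}, in which every activation is spectral.
\end{definition}

All these functions are $1$-Lipschitz; related classes are studied in
\cite{barronklusowski2019,nakhlehnowak2026}. The path norm of a feedforward network is
the sum, over its paths, of the products of the absolute weights, where the weight vector
of a first-layer neuron contributes its Euclidean norm. It is at most the product of the
Frobenius norms of the weight matrices. By \eqref{eq:rescale}, a network with $L$ hidden
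layers, $1$-Lipschitz activations and path norm at most $V$ belongs to $V\Ncal_L$, whatever
its widths and biases.

\begin{definition}[Weighted variation \cite{bfm2026}]\label{def:weighted}
Let $\rho(t):=t_+/(1+t_+)$. For $\theta=(w,b)\in\ell^2\oplus\R$ put
\[
\psi_\theta(z):=\frac{\rho(b+\ip wz)}{1+\norm\theta}.
\]
The norm $\norm f_{\Bsharp}$ is the infimum of the total variations of the signed measures
$\nu$ with $f=\int\psi_\theta\circ H\,d\nu(\theta)$ almost everywhere. Let $\Wcal$ be the set of
finite sums $\sum_ia_i\psi_{\theta_i}$ with $\sum_i|a_i|\le1$.
\end{definition}

We have $\Wcal\subset\Ncal_1$. Sampling from $\nu$ shows that $\Wcal$ is
$\norm\cdot_\mu$-dense in the unit ball of $\Bsharp$.

\begin{definition}[Factorization of increments]\label{def:factor}
A \emph{pencil} on a real Hilbert space $E$ is a sequence $(M_i)_{i\ge1}$ of self-adjoint
operators with
\begin{equation}
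\sum_i\norm{M_iv}^2\le\norm v^2\qquad\text{for all }v\in E.
\label{eq:pencil}
\end{equation}
For $x\in\ell^2$ write $M(x):=\sum_ix_iM_i$. A function $f:\ell^2\to\R$ \emph{factors with
constant $\Lambda$} if there are a pencil and maps $a,b:\ell^2\to E$ such that, for all $x,y$,
\begin{equation}
f(x)-f(y)=\ip{a(x)}{M(x-y)\,b(y)},
\qquad
\norm{a(x)}^2,\ \norm{b(y)}^2\le\Lambda.
\label{eq:factor}
\end{equation}
A function $\sigma:\R\to\R$ \emph{splits with constant $\gamma$} if there are maps $p,q$ from
$\R$ to a real Hilbert space such that, for all $t,t'$,
\[
\sigma(t)-\sigma(t')=(t-t')\ip{p(t)}{q(t')},
\qquad
\norm{p(t)}^2,\ \norm{q(t')}^2\le\gamma.
\]
\end{definition}

\begin{lemma}[Sums and compositions]\label{lem:calculus}
Every $f\in\Ncal_0$ factors with constant $1$. If $f_i$ factors with constant $\Lambda_i$, then
a finite sum $c_0+\sum_{i\ge1}c_if_i$ factors with constant $\sum_{i\ge1}|c_i|\Lambda_i$. If $f$ factors
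with constant $\Lambda$ and $\sigma$ splits with constant $\gamma$, then $\sigma\circ f$ factors
with constant $\gamma\Lambda$.
\end{lemma}

\begin{proof}
For the first claim take $E=\R$, $M_i=w_i$ and $a\equiv b\equiv1$. For the second take the direct sum
of the pencils, with $a=\bigoplus_i\operatorname{sgn}(c_i)|c_i|^{1/2}a_i$ and
$b=\bigoplus_i|c_i|^{1/2}b_i$. For the third take the pencil $(M_i\otimes I)$ and the maps
$a(x)\otimes p(f(x))$ and $b(y)\otimes q(f(y))$.
\end{proof}

The next lemma is standard in operator theory \cite{aleksandrovpeller2016}. We include a
proof with explicit constants.

\begin{lemma}[Splitting of activations]\label{lem:split}
A spectral function splits with constant $1$. If $\sigma$ is $1$-Lipschitz, $I$ is an interval
of length $2$ and $J\ge1$ is an integer, then some $1$-Lipschitz $\widetilde\sigma$ splits with
constant $6J+3$ and satisfies $|\sigma-\widetilde\sigma|\le2^{-J}$ on $I$.
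\end{lemma}

\begin{proof}
For spectral $\sigma$,
\[
\sigma(t)-\sigma(t')=(t-t')\operatorname{Re}\int\!\!\int_0^1
e^{\ii\omega yt}\,e^{\ii\omega(1-y)t'}\,dy\,dm(\omega).
\]
This is a splitting with constant $1$ in $L^2(|m|\otimes dy)$, viewed as a real Hilbert space.

Next suppose that $|\phi|\le1$, $|\phi'|\le1$ and $\phi'$ is $1$-Lipschitz. Put
$\Delta_t(y):=\int_0^1\phi'(t+u(y-t))\,du$. This function of $y$ is $1$-Lipschitz, and for
$y\ne t$,
\[
\Delta_t(y)=\frac{\phi(y)-\phi(t)}{y-t},
\qquad
\Delta_t'(y)=\frac{\phi'(y)-\Delta_t(y)}{y-t}.
\]
Both expressions are bounded by $\min\{1,2/|y-t|\}$, so $\Delta_t$ has norm at most $4$ in the
Sobolev space $W^{1,2}(\R)$. Evaluation at $t'$ is represented in that space by
$\frac12e^{-|\cdot-t'|}$, which has norm $2^{-1/2}$. After balancing the two norms, $\phi$
splits with constant $2\sqrt2\le3$. By scaling, the same holds whenever
\begin{equation}
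|\phi|\le\ell,\qquad|\phi'|\le1,\qquad\operatorname{Lip}(\phi')\le1/\ell
\qquad\text{for some }\ell>0.
\label{eq:block}
\end{equation}

Now let $\sigma$ be $1$-Lipschitz. Extend $\sigma|_I$ by constants and subtract its value at the
midpoint of $I$, so that $|\sigma|\le1$. Let $\sigma_\ell(t)$ be the mean of $\sigma$ on
$[t-\ell,t+\ell]$. Then $|\sigma_\ell-\sigma|\le\ell/2$, $|\sigma_\ell'|\le1$ and
$\operatorname{Lip}(\sigma_\ell')\le1/\ell$. Hence $\sigma_1$ and
$(\sigma_\ell-\sigma_{2\ell})/2$ satisfy \eqref{eq:block}. Splitting constants add under direct
sums, so
\[
\widetilde\sigma:=\sigma_{2^{-J}}=\sigma_1+\sum_{j=1}^J(\sigma_{2^{-j}}-\sigma_{2^{1-j}})
\]
splits with constant $3+6J$. Finally add back the subtracted constant.
\end{proof}

\begin{proposition}[Factorization of networks]\label{prop:networks}
Every $f\in\Scal$ factors with constant $1$. For $f\in\Ncal_L$ and $J\ge1$, some $\widetilde f$
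factors with constant $(6J+3)^L$ and satisfies $|f-\widetilde f|\le L2^{-J}$ on the unit ball.
\end{proposition}

\begin{proof}
Both claims follow from Lemmas~\ref{lem:calculus} and~\ref{lem:split} by induction on the depth.
For the second, let $f=b+\sum_ia_i\sigma_i\circ f_i$. Each $f_i$ maps the unit ball into an
interval of length $2$. Choose $\widetilde\sigma_i$ for that interval and put
$\widetilde f=b+\sum_ia_i\widetilde\sigma_i\circ\widetilde f_i$. On the ball,
$|\widetilde\sigma_i(\widetilde f_i)-\sigma_i(f_i)|\le|\widetilde f_i-f_i|+2^{-J}$.
\end{proof}

\section{Polynomial approximation without a dimension factor}\label{sec:jackson}

By a \emph{power series} we mean a function $F(x)=\sum_{j\ge0}\ip{F_j}{x^{\otimes j}}$ with real
tensors $F_j\in(\ell^2)^{\otimes j}$. The norm $\norm{F_j}$ is the Hilbert--Schmidt norm, that is,
the $\ell^2$ norm of the entries.

\begin{theorem}[Dimension-free Jackson theorem]\label{thm:jackson}
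Let $f$ factor with constant $\Lambda$, and let $T>0$. There is a power series $F$ with
$F_0=f(0)$ and
\begin{equation}
\boxed{
\sup_{x\in\ell^2}|f(x)-F(x)|\le\frac{4\Lambda}T,
\qquad
\norm{F_j}\le\frac{\Lambda\,T^{j-1}}{j!}\quad(j\ge1).
}
\label{eq:jackson}
\end{equation}
\end{theorem}

\begin{proof}
The sequences $(F_j)$ with $F_0=f(0)$ that obey the coefficient bounds form a compact set in the
product of the weak topologies. On this set each evaluation $F\mapsto F(x)$ is continuous, because
the series converges uniformly. By the finite intersection property, it suffices to obtain the
error bound on an arbitrary finite set $S\subset\ell^2$ containing $0$.

\paragraph{Symmetrization.}
Replace $E$ by $E\oplus E$ and $M_i$ by
$\bigl(\begin{smallmatrix}0&M_i\\M_i&0\end{smallmatrix}\bigr)$, which is again a pencil. Put
$v_x:=2^{-1/2}(a(x),b(x))$. Using \eqref{eq:factor} for both $(x,y)$ and $(y,x)$, we get
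\begin{equation}
f(x)-f(y)=\ip{v_x}{M(x-y)v_y},\qquad\norm{v_x}^2\le\Lambda.
\label{eq:symmetric}
\end{equation}

\paragraph{A self-adjoint realization.}
Let $u_x:=v_x-v_0$, let $E_0$ be the span of $\{u_x:x\in S\}$, and let $P$ be the orthogonal
projection onto $E_0$. Three applications of \eqref{eq:symmetric} give
\[
\begin{aligned}
\ip{M(x)v_x}{u_y}-\ip{u_x}{M(y)v_y}
&=\ip{v_x}{M(x-y)v_y}-\ip{v_x}{M(x)v_0}+\ip{v_y}{M(y)v_0}\\
&=\bigl(f(x)-f(y)\bigr)-\bigl(f(x)-f(0)\bigr)+\bigl(f(y)-f(0)\bigr)=0.
\end{aligned}
\]
In particular, if $\sum_{x\in S}c_xu_x=0$, then $\sum_{x\in S}c_xM(x)v_x$ is orthogonal to $E_0$.
Therefore
\[
Au_x:=PM(x)v_x,\qquad x\in S,
\]
defines a linear operator on the finite-dimensional space $E_0$. The same identity shows that $A$
is self-adjoint. We will not need any bound on its norm.

For every $x\in\ell^2$ define
\[
A_x:=A-PM(x)|_{E_0},\qquad\beta_x:=PM(x)v_0.
\]
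For $x\in S$ we have $A_xu_x=\beta_x$. Hence \eqref{eq:symmetric} with $y=0$ becomes
\begin{equation}
f(x)=f(0)+\ip{v_0}{M(x)v_0}+\ip{u_x}{A_xu_x},\qquad x\in S.
\label{eq:realization}
\end{equation}

\paragraph{A band-limited inverse.}
If $A_x$ is invertible, the last term of \eqref{eq:realization} equals
$\ip{\beta_x}{A_x^{-1}\beta_x}$. In place of the inverse we use the function
\[
\phi(\lambda):=\int_0^T\Bigl(1-\frac tT\Bigr)\sin(t\lambda)\,dt,
\qquad\text{which satisfies}\qquad
\lambda-\lambda^2\phi(\lambda)=\frac{\sin(T\lambda)}T.
\]
Define, for all $x\in\ell^2$,
\[
F(x):=f(0)+\ip{v_0}{M(x)v_0}+\ip{\beta_x}{\phi(A_x)\beta_x}.
\]
For $x\in S$, substitute $\beta_x=A_xu_x$ and compare with \eqref{eq:realization}:
\[
|f(x)-F(x)|=\frac1T\bigl|\ip{u_x}{\sin(TA_x)u_x}\bigr|
\le\frac{\norm{u_x}^2}T\le\frac{4\Lambda}T.
\]

\paragraph{Coefficient bounds.}
The linear part of $F$ has entries $\ip{v_0}{M_iv_0}$, so $\norm{F_1}\le\Lambda$ by
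\eqref{eq:pencil}. For the remaining part, complexify $E$ and put $U(t):=e^{\ii tA}P$, a
contraction on $E$. The Dyson expansion of $e^{\ii tA_x}$ gives
\[
\ip{\beta_x}{e^{\ii tA_x}\beta_x}
=\sum_{j\ge0}(-\ii)^j\int
\ip{v_0}{M(x)U(t_0)M(x)\cdots M(x)U(t_j)M(x)v_0}\,dt_1\cdots dt_j,
\]
where the inner product is linear in its second argument. The $j$th integral runs over
$t_0,\ldots,t_j\ge0$ with $t_0+\cdots+t_j=t$, a set of measure $t^j/j!$. Its integrand is a form
of degree $j+2$ in $x$, and its coefficient tensor has squared norm at most
\[
\norm{v_0}^2\sum_{i_0,\ldots,i_{j+1}}
\norm{M_{i_0}U(t_0)M_{i_1}\cdots U(t_j)M_{i_{j+1}}v_0}^2
\le\norm{v_0}^4\le\Lambda^2.
\]
Here we summed over $i_0$, then over $i_1$, and so on, using \eqref{eq:pencil} each time. Taking
imaginary parts and integrating in $t$,
\[
\norm{F_{j+2}}\le\Lambda\int_0^T\Bigl(1-\frac tT\Bigr)\frac{t^j}{j!}\,dt
=\frac{\Lambda\,T^{j+1}}{(j+2)!}.\qedhere
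\]
\end{proof}

\begin{corollary}[Deep networks]\label{cor:jackson}
Let $k\ge2$ be an integer. Put
\begin{equation}
\Gamma:=1\quad\text{if }f\in\Scal,
\qquad
\Gamma:=(6\lceil\log_2k\rceil+3)^L\quad\text{if }f\in\Ncal_L.
\label{eq:Gamma}
\end{equation}
For $0<T\le k$ there is a power series $F$ with $\norm{F_j}\le\Gamma T^{j-1}/j!$ for $j\ge1$ and
$|f-F|\le5\Gamma/T$ on the unit ball. In particular, some polynomial $p$ of degree at most $k$
satisfies
\[
\sup_{\norm x\le1}|f(x)-p(x)|\le\frac{36\,\Gamma}k.
\]
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:networks} with $J=\lceil\log_2k\rceil$, so that
$L2^{-J}\le\Gamma/T$ in the second case, and apply Theorem~\ref{thm:jackson}. For the last claim
take $T=k/6$ and discard the terms of degree $j>k$. On the ball they contribute at most
$(\Gamma/T)\sum_{j>k}(eT/j)^j\le\Gamma/T$.
\end{proof}

\begin{remark}[Sharpness]
The order $1/k$ cannot be improved even for one neuron in one variable. The function
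$\cos(\pi kt)/(\pi k)$ lies in $\Scal\cap\Ncal_1$ and alternates between its extreme values at
$2k+1$ points of $[-1,1]$. Its distance from the polynomials of degree at most $k$ is therefore
$1/(\pi k)$.
\end{remark}

\section{Localization in the leading coordinates}\label{sec:local}

Fix integers $N\ge k\ge2$, and suppose first that $s>1/2$. For each $j\le k$, divide
$[-j^{-s},j^{-s}]$ into $\lceil(k/j)^s\rceil$ equal intervals. This gives a partition $\Qcal$ of
$\Omega_s$ with
\[
|\Qcal|\le2^k(k^k/k!)^s\le(2e^s)^k.
\]
Let $z_Q$ be the center of the cell $Q$; its coordinates beyond the $k$th are zero. Put
$\vartheta:=s/3$ if $s>3/4$ and $\vartheta:=0$ otherwise, so that $2s-2\vartheta>1$. Let $D$ be the
diagonal operator with entries $\min\{1,k/j\}^{\vartheta}$. For $z\in Q$,
\[
\norm{D^{-1}(z-z_Q)}^2
\le k\cdot k^{-2s}+\sum_{j>k}j^{-2s}(j/k)^{2\vartheta}
\le\Bigl(1+\frac1{2s-2\vartheta-1}\Bigr)k^{1-2s}=:r^2.
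\]
If $s=1/2$, use a single cell with $z_Q=0$, $D=I$ and $r=1$. In both cases $r\le Ck^{1/2-s}$. When
$H(x)\in Q$, the equation
\[
H_N(x)=z_Q+rDu(x)
\]
defines a point $u(x)$ in the unit ball of $\R^N$.

\begin{definition}[Piecewise power series]
Let $\Ecal_k(K)$ be the set of power series on $\R^N$ with $\norm{F_j}\le Kk^j/j!$ for all
$j\ge0$. Let $\Pcal_k(K)$ be the set of functions on $\X$ that agree on each set $\{H\in Q\}$ with
$F_Q\circ u$ for some $F_Q\in\Ecal_k(K)$.
\end{definition}

We consider three cases, each consisting of a class $\Fcal$ and a rate $\eps_k$.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Class $\Fcal$ & Input law & Rate $\eps_k$\\
\midrule
(a) & $\Scal$ or $\Ncal_1$ & arbitrary & $k^{-s-1/2}$\\
(b) & $\Ncal_L$ & arbitrary & $(6\lceil\log_2k\rceil+3)^L\,k^{-s-1/2}$\\
(c) & $\Wcal$ & $\kappa$-diffuse, with $s>3/4$ & $\sqrt\kappa\,k^{-s-3/4}$\\
\bottomrule
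\end{tabular}
\end{center}

\begin{proposition}[Piecewise approximation]\label{prop:piecewise}
In each case, for every $f\in\Fcal$ there is $p\in\Pcal_k(K)$, with $K=\sup_{\Omega_s}|f|+C$, such
that
\[
\norm{f-p}_\mu\le\eta_N(\mu)+C\eps_k.
\]
\end{proposition}

\begin{proof}
Since $f$ is $1$-Lipschitz, replacing $f\circ H$ by $f\circ H_N$ costs at most $\eta_N(\mu)$. It
remains to approximate $f\circ H_N$.

\paragraph{The classes $\Scal$ and $\Ncal_L$.}
By \eqref{eq:rescale} and $\norm D\le1$, the function $u\mapsto f(z_Q+rDu)/r$ belongs to the same
class as $f$. Let $\Gamma$ be as in \eqref{eq:Gamma}. If $\Gamma\le k$, apply
Corollary~\ref{cor:jackson} with $T=k$ and multiply by $r$. The error is at most $5r\Gamma/k$, the
constant term is within $5r$ of $f(z_Q)$, and the coefficient of degree $j\ge1$ has norm at most
$rk^j/j!$. If $\Gamma>k$, the constant $f(z_Q)$ already has error at most $r\le r\Gamma/k$.

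\paragraph{The class $\Ncal_1$.}
By linearity it suffices to treat $f(z)=\sigma(\ip wz)$, where $\sigma$ is $1$-Lipschitz,
$0<\norm w\le1$, and $w$ is supported on the first $N$ coordinates. Fix an even real Schwartz
function $\chi$ of integral one whose Fourier transform is supported in $[-1,1]$. Put
\[
T:=\frac k{r\norm{Dw}},
\qquad
\sigma^T(t):=\int\sigma(t-y/T)\chi(y)\,dy.
\]
Then $|\sigma-\sigma^T|\le C/T\le Cr/k$. The derivative of $\sigma^T$ is bounded by $C$ and has
spectrum in $[-T,T]$. Bernstein's inequality gives $|(\sigma^T)^{(j)}|\le CT^{j-1}$ for $j\ge1$.
The coefficient of degree $j\ge1$ of
\[
F_Q(u):=\sigma^T\bigl(\ip w{z_Q}+\ip{rDw}u\bigr)
\]
therefore has norm at most $CT^{-1}k^j/j!\le Ck^j/j!$. So $p:=\sigma^T(\ip w{H})$ has the required
properties.

\paragraph{The class $\Wcal$.}
We use the same approximant and estimate its error more carefully. A nonconstant atom
$\psi_\theta\circ H_N$ has the form $\sigma(\ip wH)$ with $\norm w=1$, where $\sigma$ vanishes near
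$-\infty$ and $\sigma'$ has total variation at most $2$. Thus
$\sigma(t)=\int(t-b)_+\,d\sigma'(b)$, and
\[
\sigma(t)-\sigma^T(t)=\frac1T\int\zeta\bigl(T(t-b)\bigr)\,d\sigma'(b),
\qquad
\zeta(t):=t_+-\int(t-y)_+\chi(y)\,dy.
\]
Since $\chi$ is even with integral one, $\zeta(t)=-\int_{|t|}^\infty(y-|t|)\chi(y)\,dy$. In
particular $\zeta\in L^2(\R)$. Put $v:=(\sum_jj^{-2s}w_j^2)^{1/2}$. By Minkowski's inequality and
Definition~\ref{def:diffuse},
\[
\norm{\sigma(\ip wH)-p}_\mu^2\le\frac{C\kappa}{vT^3}
=\frac{C\kappa\,r^3\norm{Dw}^3}{k^3v}.
\]
H\"older's inequality gives $\norm{Dw}^3\le\norm{D^3w}\norm w^2$. Because $3\vartheta=s$, the
entries of $D^3$ are at most $k^sj^{-s}$, so $\norm{Dw}^3\le k^sv$. The squared error is therefore
at most $C\kappa\,r^3k^{s-3}\le C\kappa\,k^{-2s-3/2}$.
\end{proof}

\section{Regression over a random pool}\label{sec:pool}

The estimator uses a finite pool of bounded features, drawn before the data are seen. For
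$g\in\R^N$ and $\norm u\le1$ let
\[
\varphi(g,u):=e^{-k(1-\norm u^2)/2}\cos\bigl(\sqrt k\,\ip gu-\pi/4\bigr)\in[-1,1].
\]

\begin{lemma}[Gaussian representation]\label{lem:gaussian}
Let $g$ be a standard Gaussian vector in $\R^N$. For each $F\in\Ecal_k(K)$ there is a function
$\omega$ with $\E\,\omega(g)^2\le2K^2e^{2k}$ and $F(u)=\E[\omega(g)\varphi(g,u)]$ for all
$\norm u\le1$.
\end{lemma}

\begin{proof}
Write $F(u)=\sum_\alpha c_\alpha u^\alpha$ over multi-indices. If $|\alpha|=j$, then $c_\alpha$ is a
sum of $j!/\alpha!$ entries of $F_j$. By Cauchy--Schwarz,
$\sum_{|\alpha|=j}\alpha!\,c_\alpha^2\le j!\norm{F_j}^2$. The Hermite polynomials
$\mathrm{He}_\alpha$ are orthogonal, with
\[
\E\,\mathrm{He}_\alpha(g)^2=\alpha!,
\qquad
\E\bigl[\mathrm{He}_\alpha(g)e^{\ii\ip gy}\bigr]=\ii^{|\alpha|}y^\alpha e^{-\norm y^2/2}.
\]
Hence $\E[\mathrm{He}_\alpha(g)\varphi(g,u)]=\pm2^{-1/2}e^{-k/2}k^{|\alpha|/2}u^\alpha$, with a sign
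depending only on $|\alpha|$. With the same signs, put
$\omega:=\sum_\alpha\pm\sqrt2\,e^{k/2}k^{-|\alpha|/2}c_\alpha\mathrm{He}_\alpha$. Then
\[
\E\,\omega(g)^2\le2e^k\sum_{j\ge0}\frac{j!}{k^j}\Bigl(\frac{Kk^j}{j!}\Bigr)^2=2K^2e^{2k},
\]
and the representation follows term by term.
\end{proof}

\paragraph{The estimator.}
Set $m:=\lceil|\Qcal|e^{5k}\rceil$, $R:=m|\Qcal|$ and $\tau:=e^{-k}R^{-3/2}$.
\begin{enumerate}[label=(\arabic*)]
\item Draw independent standard Gaussian vectors $g_1,\ldots,g_m\in\R^N$. Let $\Phi(x)\in\R^R$ have
the entries $\mathbf 1\{H(x)\in Q\}\,\varphi(g_i,u(x))$, for $Q\in\Qcal$ and $i\le m$.
\item Estimate every entry of $G:=\E[\Phi(X)\Phi(X)^\top]$ within $\tau$, and every entry of
$y:=\E[Y\Phi(X)]$ within $B\tau$. Call the estimates $\widehat G$ and $\widehat y$.
\item Output $\widehat f_{k,N}:=\ip{\widehat a}\Phi$, where
$\widehat a:=(\widehat G+I)^{-1}\widehat y$.
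\end{enumerate}
Step (2) consists of at most $2R^2$ statistical queries of tolerance $\tau$. By Chebyshev's
inequality and a union bound, empirical means over $n=\lceil2R^2e^k/\tau^2\rceil$ observations
answer all of them correctly with probability at least $1-e^{-k}$. The numbers $R$, $1/\tau$ and $n$ are at
most $e^{Ck}$, and the running time is at most $Ne^{Ck}$.

\begin{proposition}[Comparison with piecewise power series]\label{prop:regression}
For every $p\in\Pcal_k(K)$, with probability at least $1-2e^{-k}$,
\[
\norm{\widehat f_{k,N}-f_\star}_\mu\le\norm{p-f_\star}_\mu+(2K+4B)e^{-k}.
\]
\end{proposition}

\begin{proof}
Let $\omega_Q$ represent $F_Q$ as in Lemma~\ref{lem:gaussian}, and put
$a^0_{Q,i}:=\omega_Q(g_i)/m$. For each $x$, the number $\ip{a^0}{\Phi(x)}$ is a mean of $m$
independent variables with expectation $p(x)$. Therefore
\[
\E\bigl[\norm{\ip{a^0}\Phi-p}_\mu^2+\norm{a^0}^2\bigr]
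\le(1+|\Qcal|)\frac{2K^2e^{2k}}m\le4K^2e^{-3k}.
\]
By Markov's inequality, the bracket is at most $4K^2e^{-2k}$ with probability at least $1-e^{-k}$.

The vector $a^*:=(G+I)^{-1}y$ minimizes $\norm{\ip a\Phi-f_\star}_\mu^2+\norm a^2$. Comparison with
$a=0$ gives $\norm{a^*}\le B$. Comparison with $a^0$, and the triangle inequality in
$L^2(\mu)\oplus\R^R$, give
\[
\norm{\ip{a^*}\Phi-f_\star}_\mu\le\norm{p-f_\star}_\mu+2Ke^{-k}.
\]
If Step (2) succeeds, then $\norm{\widehat G-G}\le R\tau\le1/2$ in operator norm, so
$\norm{(\widehat G+I)^{-1}}\le2$. From
\[
\widehat a-a^*=(\widehat G+I)^{-1}\bigl[(\widehat y-y)-(\widehat G-G)a^*\bigr]
\]
we get $\norm{\widehat a-a^*}\le4BR\tau$. Since $\norm{\Phi(x)}\le\sqrt R$, replacing $a^*$ by
$\widehat a$ changes each prediction by at most $4Be^{-k}$.
\end{proof}

\section{End-to-end computational guarantee}\label{sec:main}

\begin{theorem}[Oracle-free learning]\label{thm:main}
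Let $N\ge k\ge2$ and $|Y|\le B$. The estimator $\widehat f_{k,N}$ uses at most $e^{Ck}$ observations
and $Ne^{Ck}$ operations. Alternatively, it uses $e^{Ck}$ statistical queries of tolerance
$e^{-Ck}$. In each of the cases \textup{(a)--(c)} and for every $V>0$, with probability at least
$1-2e^{-k}$,
\begin{equation}
\boxed{
\norm{\widehat f_{k,N}-f_\star}_\mu
\le\inf_{f\in V\Fcal}\norm{f-f_\star}_\mu+V\eta_N(\mu)+CV\eps_k+CBe^{-k}.
}
\label{eq:main}
\end{equation}
The estimator does not depend on $V$, $\kappa$, the depth or the activations.
\end{theorem}

\begin{proof}
Since $0\in\Fcal$, we can choose $f\in V\Fcal$ that attains the infimum up to $Be^{-k}$ and satisfies
$\norm{f-f_\star}_\mu\le B$. Then $|f|\le2B$ at some point of $\Omega_s$. As $f$ is $V$-Lipschitz,
$\sup_{\Omega_s}|f|\le2B+CV$. Proposition~\ref{prop:piecewise}, applied to $f/V$, gives
$p\in\Pcal_k(2B+CV)$ with $\norm{f-p}_\mu\le V\eta_N(\mu)+CV\eps_k$. Now apply
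Proposition~\ref{prop:regression} and use $e^{-k}\le C\eps_k$.
\end{proof}

\begin{corollary}[Agnostic learning of deep networks on the ball]\label{cor:ball}
Let $(X,Y)$ have any law on $\{x\in\R^N:\norm x\le1\}\times[-1,1]$, and let $V\ge1$ and
$0<\eps\le1/2$. With probability at least $2/3$, one can find $\widehat f$ with
\[
\E(Y-\widehat f(X))^2\le\inf_{f\in V\Fcal}\E(Y-f(X))^2+\eps
\]
in time $N\exp(CV/\eps)$ for $\Fcal=\Scal$, and in time
$N\exp\bigl(C_L(V/\eps)\log^L(V/\eps)\bigr)$ for $\Fcal=\Ncal_L$. Here $C_L$ depends only on $L$.
\end{corollary}

\begin{proof}
Take $s=1/2$ and retain all coordinates. There is a single cell, so the condition $N\ge k$ is not
needed. Choose $k$ so that the last two terms of \eqref{eq:main} add up to at most $\eps/3$. The
infimum in \eqref{eq:main} is at most $1$, and $\E(Y-f(X))^2-\norm{f-f_\star}_\mu^2$ does not
depend on $f$. Squaring \eqref{eq:main} gives the claim.
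\end{proof}

\section{Matching lower bounds}\label{sec:lower}

Let $d$ be a large integer, let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[-1,1]$, and put
$\lambda:=d^{s+1/2}$. If $s>1/2$, let $\mu$ be the uniform law. If $s=1/2$, let
$h_j=\xi_j/\sqrt d$ for $j\le d$ and $h_j=0$ otherwise. In both cases, for $v\in\{-1,1\}^d$,
\[
t_v:=\sum_{j\le d}v_j\xi_j=\ip{w_v}H\qquad\text{with}\qquad\norm{w_v}\le\lambda.
\]

\begin{lemma}[Nearly orthogonal targets]\label{lem:family}
For all sufficiently large $d$ there are $\lfloor e^{d/9}\rfloor$ functions $f_v$ with $|f_v|\le1$ and
a common norm $\delta=\norm{f_v}_\mu$, such that $\norm{f_v-f_{v'}}_\mu>\delta$ for $v\ne v'$ and
\begin{equation}
\sum_v\ip g{f_v}_\mu^2\le2\delta^2\norm g_\mu^2\qquad\text{for all }g\in L^2(\mu).
\label{eq:bessel}
\end{equation}
They can be chosen in $\Scal\cap\Ncal_1$ with $\delta\ge cd^{-s-1/2}$. They can also be chosen in the
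unit ball of $\Bsharp$ with $\delta\ge cd^{-s-3/4}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a maximal set of sign vectors with pairwise $|\ip v{v'}|\le d/2$ has at
least $\frac12e^{d/8}$ elements. Keep $\lfloor e^{d/9}\rfloor$ of them. Let
$\phi(t):=\int\cos(\omega t)\,dm(\omega)$, where $m$ is a probability measure on $[1,2]$. With
$\operatorname{sinc}t:=(\sin t)/t$,
\[
\E\bigl[\cos(\omega t_v)\cos(\omega't_{v'})\bigr]
=\frac12\sum_{\pm}\prod_{j\le d}\operatorname{sinc}(\omega v_j\pm\omega'v_j').
\]
If $v\ne v'$, each product has at least $d/4$ factors whose argument has modulus
$\omega+\omega'\ge2$. Hence $|\E[\phi(t_v)\phi(t_{v'})]|\le2^{-d/4}$.

All the variables $t_v$ have the same symmetric unimodal density, and Chebyshev's inequality gives
$\mathbb P(|t_v|\le\sqrt d)\ge2/3$. Therefore $\mathbb P(|t_v|\le1/2)\ge1/(3\sqrt d)$. Since
$\phi\ge\cos1>1/2$ on $[-1/2,1/2]$,
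\begin{equation}
\E\,\phi(t_v)^2\ge\frac1{12\sqrt d}.
\label{eq:mass}
\end{equation}
Normalize the functions $\phi(t_v)$ in $L^2(\mu)$. In each row of their Gram matrix, the absolute
off-diagonal entries sum to at most $12\sqrt d\,e^{d/9}2^{-d/4}$, which is less than $1/2$ for large
$d$. This proves the separation and \eqref{eq:bessel} for any common nonzero multiple of the
$\phi(t_v)$.

\paragraph{Cosine neurons.}
Take $\phi=\cos$ and $f_v:=\cos(t_v)/\lambda$. The activation $\cos(\lambda\,\cdot)/\lambda$ is
spectral, so $f_v\in\Scal\cap\Ncal_1$. Moreover
$\E\cos^2(t_v)=\frac12(1+(\operatorname{sinc}2)^d)\ge\frac12$.

\paragraph{Weighted variation.}
Now let $m$ have a fixed smooth density supported in $[1,2]$, so that $\phi$ is a Schwartz function. For
$t>0$ we have $\rho'(t)=(1+t)^{-2}=\int_0^\infty ye^{-y}e^{-yt}\,dy$. Hence
\[
\widehat{\rho'}(\omega)=\int_0^\infty\frac{ye^{-y}}{y+\ii\omega}\,dy,
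\]
which has positive real part and is smooth for $\omega\ne0$. So
$\ii\omega\widehat\phi(\omega)/\widehat{\rho'}(\omega)$ is smooth and compactly supported, and it is
the Fourier transform of a real Schwartz function $\beta$. The functions $\rho*\beta$ and $\phi$ have
the same derivative and both vanish at $-\infty$, so they are equal. Thus
\[
\phi(t_v)=\int\rho(\ip{w_v}H-b)\,\beta(b)\,db,
\qquad
\norm{\phi(t_v)}_{\Bsharp}\le\int(1+\lambda+|b|)\,|\beta(b)|\,db\le C_0\lambda,
\]
with an absolute constant $C_0\ge1$. Take $f_v:=\phi(t_v)/(C_0\lambda)$ and use \eqref{eq:mass}.
\end{proof}

\begin{theorem}[Statistical query lower bound]\label{thm:lower}
Let $k\ge2$. There is a law $\mu$, equal to the uniform law when $s>1/2$, with the following property.
For every algorithm that makes at most $e^k$ statistical queries of tolerance $e^{-k}$, there are labels
$Y\in\{-1,1\}$ with $\norm{f_\star}_{\Bsharp}\le1$, and valid answers to the queries, for which the
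output satisfies
\begin{equation}
\boxed{\norm{\widehat f-f_\star}_\mu\ge c\,k^{-s-3/4}}
\label{eq:lower}
\end{equation}
with probability at least $1/2$. The same holds with $f_\star\in\Scal\cap\Ncal_1$ and the lower bound
$c\,k^{-s-1/2}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:family} with $d=d_0k$, where $d_0$ is a large absolute integer. For the target
$f_v$, let $Y\in\{-1,1\}$ have conditional mean $f_v(X)$. On these labels a query has the form
$q_0(x)+yq_1(x)$ with $|q_1|\le1$, and its expectation is $\E\,q_0(X)+\ip{q_1}{f_v}_\mu$. Answer
$\E\,q_0(X)$ whenever this is valid, and give the exact value otherwise. By \eqref{eq:bessel} and
$\delta\le1$, the answer $\E\,q_0(X)$ is invalid for at most $2e^{2k}$ indices $v$.

Fix the random seed, and consider the run in which every answer is $\E\,q_0(X)$. This is the actual run
for all but $2e^{3k}$ indices. Its output is within $\delta/2$ of at most one $f_v$. For a uniformly
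random $v$, the error is therefore at most $\delta/2$ with probability at most
$(2e^{3k}+1)/\lfloor e^{d/9}\rfloor\le1/2$. Average over the seed and then fix a suitable $v$.
\end{proof}

Let $\operatorname{cost}(\eps)$ be the least integer $n$ such that $n$ statistical queries of tolerance
$1/n$ suffice to reach $L^2(\mu)$ error $\eps$ with probability $2/3$. The guarantee must hold for all
admissible laws and targets with $|Y|\le1$. When $s=1/2$, we take the inputs in $\R^N$, with $N$
arbitrary and known.

\begin{corollary}[Optimal cost]\label{cor:cost}
As $\eps\to0$, the following estimates hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\Scal$ and for $\Ncal_1$, over all laws on $\Omega_s$,
\[
\log\operatorname{cost}(\eps)\asymp\eps^{-2/(2s+1)}.
\]
\item For $\Ncal_L$ with fixed $L\ge2$, the same lower bound holds, and the upper bound is larger by a
factor $O(\log^L(1/\eps))$.
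\item Let $s>3/4$. For the unit ball of $\Bsharp$, under the uniform law or over all $\kappa$-diffuse
laws with fixed $\kappa\ge\sqrt3$,
\[
\log\operatorname{cost}(\eps)\asymp\eps^{-4/(4s+3)}.
\]
For the quasi-Polish envelope $|h_j|\le1/j$, this is $\eps^{-4/7}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds apply Theorem~\ref{thm:main}, in
which the infimum vanishes. If $s>1/2$, then $\eta_N(\mu)\le CN^{1/2-s}$, so a resolution $N$
polynomial in $1/\eps$ suffices.
\end{proof}

The same estimates determine Kolmogorov widths; for finite-dimensional inputs see
\cite{siegelxu2024}. For a set $\mathcal A\subset L^2(\mu)$, let $d_n(\mathcal A)$ be the infimum,
over subspaces $W$ of dimension at most $n$, of $\sup_{f\in\mathcal A}\operatorname{dist}(f,W)$.

\begin{corollary}[Kolmogorov widths]\label{cor:width}
For $s>3/4$ and the uniform law,
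\[
d_n\bigl(\{f:\norm f_{\Bsharp}\le1\}\bigr)\asymp(\log n)^{-s-3/4}\qquad\text{as }n\to\infty.
\]
\end{corollary}

\begin{proof}
Consider the operator that sends $(\omega_Q)_{Q\in\Qcal}$ to
$\sum_Q\mathbf 1\{H\in Q\}\,\E[\omega_Q(g)\varphi(g,u)]\in L^2(\mu)$. Its Hilbert--Schmidt norm is at
most one, so its $n$th singular value is at most $n^{-1/2}$. Lemma~\ref{lem:gaussian} then gives
$d_n(\Pcal_k(K))\le Ke^k\sqrt{2|\Qcal|/n}$. Take $k=\lfloor c\log n\rfloor$ with $c$ small, apply
Proposition~\ref{prop:piecewise}, and let $N\to\infty$. This proves the upper bound.

For the lower bound, sum \eqref{eq:bessel} over an orthonormal basis of a subspace $W$ of dimension
$n$. If $\lfloor e^{d/9}\rfloor\ge4n$, the projection of some $f_v$ onto $W$ has squared norm at most
$\delta^2/2$. Hence $d_n\ge\delta/\sqrt2$ with $d\asymp\log n$.
\end{proof}

\begin{remark}[Algorithms outside the query model]\label{rem:lpn}
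For $\Scal$ and $\Ncal_L$ there is also evidence against general algorithms. Let $\xi_1,\ldots,\xi_d$
be random signs instead. Every parity satisfies
$\prod_{j\in S}\xi_j=\cos\bigl(\frac\pi2\sum_{j\in S}(1-\xi_j)\bigr)$, so after division by $2\lambda$
it lies in $\Scal\cap\Ncal_1$. Additional random flips turn parity labels with constant noise into
labels with this regression function. If $\widehat f$ has error at most $1/(20\lambda)$, its sign
predicts the parity with probability $0.99$. A learner with running time $\exp(O(\eps^{-a}))$, where
$a<2/(2s+1)$, would thus learn noisy parities in time $\exp(d^{1-\Omega(1)})$. The algorithm of
\cite{bkw2003} takes $\exp(O(d/\log d))$.
\end{remark}

\section{Hilbert-valued targets}\label{sec:hilbert}

Let $\mathcal Y$ be a separable real Hilbert space, and suppose $\norm Y_{\mathcal Y}\le B$. Let
$\Fcal^{\mathcal Y}$ consist of the finite sums $\sum_if_iy_i$ with $f_i\in\Fcal$,
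$\sup_{\Omega_s}|f_i|\le1$ and $\sum_i\norm{y_i}_{\mathcal Y}\le1$. For $\Fcal=\Wcal$, this set is dense
in the unit ball of the vector variation class of \cite{bfm2026}. The estimator is unchanged, except that
$\widehat y$ and $\widehat a$ now lie in $\mathcal Y^R$.

\begin{theorem}[Oracle-free Hilbert-valued learning]
Inequality \eqref{eq:main} holds in $L^2(\mu;\mathcal Y)$ with $\Fcal^{\mathcal Y}$ in place of $\Fcal$,
with the same probability and number of observations. The estimator uses $Ne^{Ck}$ scalar operations and
$e^{Ck}$ linear operations in $\mathcal Y$. The constants do not depend on $\dim\mathcal Y$.
\end{theorem}

\begin{proof}
Approximate each $f_i$ by $p_i\in\Pcal_k(C)$ using Proposition~\ref{prop:piecewise}. Then
$p:=V\sum_ip_iy_i$ is within $V\eta_N(\mu)+CV\eps_k$ of $V\sum_if_iy_i$. By Lemma~\ref{lem:gaussian} and
Minkowski's inequality, $p$ is represented on each cell by a $\mathcal Y$-valued $\omega_Q$ with
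$\E\norm{\omega_Q(g)}_{\mathcal Y}^2\le2(CV)^2e^{2k}$. The proof of Proposition~\ref{prop:regression}
now applies without change. Indeed, variances of independent sums add in a Hilbert space, and a real
matrix has the same operator norm on $\mathcal Y^R$ as on $\R^R$.
\end{proof}

\section*{Discussion and Conclusion}

\paragraph{The neuron oracle.}
Suppose that the population neuron-selection problem of \cite{bfm2026} could be solved to additive
accuracy $\eps$ with $\eps^{-O(1)}$ statistical queries of tolerance $\eps^{O(1)}$. Their inexact
conditional-gradient recursion would then learn $\Bsharp$ at polynomial cost, which
Theorem~\ref{thm:lower} excludes already for the uniform law. The obstacle comes from the accuracy. By
Theorem~\ref{thm:main}, the input resolution needs to enter the running time only linearly.

\paragraph{What the estimator gives up.}
The output is a combination of localized random features and need not lie in the original variation ball.
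The number of observations is of the same exponential order as the running time. The results therefore
identify the total cost, and they do not improve the sample complexity that is available with unlimited
computation. The unconditional lower bounds concern statistical query algorithms and linear
approximation.

\paragraph{Cases that remain open.}
The lower bound with exponent $2/(2s+1)$ uses an oscillating activation. It shows that our bounds are
optimal for $\Scal$ and $\Ncal_L$, but it does not show this for each individual activation. For
$\Bsharp$ under arbitrary laws, the exponent lies between $4/(4s+3)$ and $2/(2s+1)$, and we have not
closed this gap. We also do not know the correct dependence on $L$ in Corollary~\ref{cor:jackson} for
nonspectral activations.

\paragraph{Conclusion.}
Composing factorizations of increments avoids the multiplication of degrees that occurs when polynomials
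are composed. As a result, networks of bounded path norm with Lipschitz activations can be learned with the
same exponent as a single worst-case neuron. This holds at every fixed depth, and uniformly in the depth for
spectral activations. For the weighted variation class with envelope $1/j$ and diffuse inputs, the
statistical query cost of accuracy $\eps$ is $\exp(\Theta(\eps^{-4/7}))$, and one ridge regression attains
it.

\end{document}
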